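# The Optimal Sample Size of Leverage Score Sampling with Fresh Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent ridge leverage score sampling gives a $(1\pm\varepsilon)$ spectral approximation of a regularized Gram matrix from $O(d_\lambda\log d_\lambda/\varepsilon^2)$ columns. With the usual rescaling, this bound cannot be improved. We show that, for small $\varepsilon$, *most of this cost comes from the rescaling*. With suitable nonnegative weights, $(4+\eta)d_\lambda/\varepsilon^2+O_\eta(d_\lambda\log d_\lambda/\varepsilon)$ independent draws suffice, for every matrix and every $\eta>0$. When $\varepsilon\log d_\lambda$ is small, a plain leverage score sample therefore matches the Batson–Spielman–Srivastava bound, including its leading constant. More generally, with $r$ rounds of residual-aware sampling, the optimal number of draws is $\Theta(d_\lambda/\varepsilon^2+d_\lambda\log^{(r)}d_\lambda/\varepsilon)$, where $\log^{(r)}$ is the iterated logarithm. The lower bound holds for $\varepsilon\gtrsim d_\lambda^{-1/2}$ and allows arbitrary probabilities and weights. The upper bound rests on a backward error theorem: a sampled Gram matrix approximates the Gram matrix of slightly rescaled columns, with no logarithm in the variance term. Fresh sketches then correct the rescaling.

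## 1 Introduction

Column sampling is a basic tool of Randomized Numerical Linear Algebra. It replaces a wide matrix by a few of its own rescaled columns, and so preserves their sparsity and meaning. Its weakness is a logarithmic oversampling factor, which Gaussian sketches and deterministic column selection both avoid. Fresh randomness and residual-aware probabilities have recently been proposed as remedies. This leads to the question we answer:

> *How many randomly drawn columns does an accurate sketch need, and how many can fresh, residual-aware sampling save?*

Our setting is ridge regression. For $A\in\mathbb R^{n\times d}$ with $n\le d$, a response $b\in\mathbb R^n$, and $\lambda>0$, the solution is
$$
x^\star=\arg\min_x\{\|Ax-b\|_2^2+\lambda\|x\|_2^2\}=A^\top H^{-1}b,\qquad H=AA^\top+\lambda I .
$$
Chowdhury, Yang and Drineas (2018) compute $x^\star$ by residual correction, using a sampled approximation of $H$. A contraction factor $\varepsilon$ costs $O(d_\lambda\log d_\lambda/\varepsilon^2)$ columns, where $d_\lambda$ is the effective dimension. This is the classical sampling bound (Rudelson, 1999; Spielman and Srivastava, 2011; Tropp, 2015). For the usual weights it is attained already by $A=I$.

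Ma, Li and Drineas (2026) observe that a fresh sketch has to be accurate only along the current residual. They obtain the same rate from $c_\lambda^2d_\lambda/\varepsilon^2$ columns per iteration, where $c_\lambda=1+\|A\|_2^2/\lambda$. The logarithm is thus traded for a condition number. They note that coupon collecting prevents independent sampling from avoiding logarithms in general, and they ask when residual-aware rules provably improve on ridge leverage scores.

Our main observation is that *the logarithm in the variance term is a backward error*. A standard sketch with $s$ columns may be at distance $\sqrt{d_\lambda\log d_\lambda/s}$ from the true Gram matrix. For large $s$, however, it is at distance about $2\sqrt{d_\lambda/s}$ from the Gram matrix of a slightly rescaled copy of $A$. The rescaling is again a combination of columns, with small coefficients, so a much smaller fresh sketch can correct it. In other words, we apply residual correction to the sketch itself.

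**Our contributions.**

1. **Matrix concentration up to backward error.** Theorem 3.3 is a Bernstein-type bound whose variance term is $(2+o(1))\sqrt{d_\lambda/s}$. Its proof uses only scalar martingales, a few for each column.

2. **Independent samples attain the optimal size.** Theorem 4.2 shows that
$$
(4+\eta)\frac{d_\lambda}{\varepsilon^2}+O_\eta\!\Big(\frac{d_\lambda\log d_\lambda}{\varepsilon}\Big)
$$
independent ridge leverage draws can be weighted to give a $(1\pm\varepsilon)$ approximation. The guarantee holds in all directions at once and does not involve $c_\lambda$. The leading term $4d_\lambda/\varepsilon^2$ is that of Batson, Spielman and Srivastava (2012), who choose every column deterministically. To our knowledge, no bound of order below $d_\lambda\log d_\lambda/\varepsilon^2$ was known for independent leverage samples of general matrices when $\varepsilon\ge d_\lambda^{-1/2}$.

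3. **The value of residual-aware sampling, up to constants.** With $r$ rounds of sampling, $\log d_\lambda$ becomes $\log^{(r)}d_\lambda$ (Theorem 5.1). No choice of probabilities or weights does better by more than a constant factor (Theorem 5.2).

*Remark.* These are results about the number of sampled columns. The weights depend on all of $A$. For one round they cost as much as exact leverage scores, up to logarithmic factors (Appendix B). We do not claim a faster algorithm for a single ridge problem.

## 2 Problem setup and sampling model

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\langle\cdot,\cdot\rangle$ for the trace inner product. Inequalities and the product $\circ$ between vectors are coordinatewise. The symbol $C_\eta$ denotes a constant that depends only on $\eta$ and may change between occurrences. For $x\ge1$, put $\log^{(0)}x=x$ and $\log^{(j+1)}x=\max\{1,\ln\log^{(j)}x\}$.

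Assume that $H$ is invertible and that $A$ has no zero columns. We allow $\lambda=0$, which gives ordinary leverage scores. Define
$$
v_i=H^{-1/2}A_{*i},\qquad w_i=\|v_i\|^2,\qquad d_\lambda=\sum_iw_i,\qquad P_i=\frac{v_iv_i^\top}{w_i},\qquad \mathcal P(z)=\sum_iz_iP_i .
$$
The ridge leverage distribution is $p_i=w_i/d_\lambda$. We have $\mathcal P(w)\preceq I$ and $\|\mathcal P(z)\|\le\|z\|_1$. The proofs of the sampling bounds use only that each $P_i$ is positive semidefinite with trace one.

**Sketches.** An *$\varepsilon$-sketch* is a nonnegative diagonal matrix $W$ such that
$$
(1-\varepsilon)H\preceq AWA^\top+\lambda I\preceq(1+\varepsilon)H .
$$
With $\widehat m_i=W_{ii}w_i$, this says $\|\mathcal P(\widehat m-w)\|\le\varepsilon$.

**Column sampling.** Residual problems have masses other than $w$. Let $p$ be a distribution on $\{1,\dots,d\}$ and let $D>0$. We call $(m,p,D)$ *admissible* if
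$$
0\le m\le Dp,\qquad \mathcal P(m)\preceq I .
$$
For example, $(w,w/d_\lambda,D)$ is admissible whenever $D\ge d_\lambda$. Given independent draws $i_1,\dots,i_s$ from $p$, the *standard sketch* of $m$ is
$$
\bar m=\sum_{t=1}^s\frac{m_{i_t}}{s\,p_{i_t}}\,e_{i_t}.
$$

**Rounds.** In each of at most $r$ rounds, an *$r$-round sampler* chooses a distribution and a number of draws, and then draws independently with replacement. Its choices may depend on $A$, on $\lambda$, on earlier draws, and on additional randomness. It outputs weights supported on the drawn columns. It has *size* $s$ if it never makes more than $s$ draws in total.

## 3 Backward Error of Leverage Sampling

We expose the draws one at a time and keep the accumulated error between two matrix barriers. Part of the noise of each draw is absorbed into a rescaling of the columns. The first lemma describes this absorption, and the second states what the whole process achieves.

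**Lemma 3.1 (Filtering).** *Let $M\succeq0$ be a $d\times d$ matrix, let $\Phi$ be a linear map from $\mathbb R^d$ to a Euclidean space, and let $\gamma>0$. Suppose $\mathbb E\zeta\zeta^\top\preceq cM$, and put $z=(I+\gamma M\Phi^*\Phi)^{-1}\zeta$. Then, for every fixed $g$,*
$$
\|\Phi z\|\le\|\Phi\zeta\|,\qquad \mathbb E\,zz^\top\preceq cM,\qquad \mathbb E\langle g,\Phi z\rangle^2\le\frac{c}{4\gamma}\|g\|^2 .
$$

**Lemma 3.2 (Backward error with frozen columns).** *Let $(m,p,D)$ be admissible, $\eta\in(0,1/10]$, $\alpha\in(0,1]$, and $\ell\ge1$. From $s$ independent draws, Algorithm 1 returns a set $F$ and vectors $\check m$, $\tau\in[0,1]^d$, and $\theta\in[-\alpha,\alpha]^d$. For every outcome, $0\le\check m\le\bar m$, $\tau_i=1$ for $i\notin F$, and*
$$
\big\|\mathcal P\big(\check m-(\tau+\theta)\circ m\big)\big\|\le e(s):=(2+8\eta)\sqrt{\frac Ds}+\frac{12\,\ell D}{\eta\alpha s}. \tag{1}
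$$
*Moreover, $\Pr[i\in F]\le6e^{-\ell}$ for every $i$.*

Both proofs are in Appendix D. Columns in $F$ are called *frozen*, and $\tau_i$ is the fraction of steps during which column $i$ is not yet frozen. When $\ell$ is logarithmic, frozen columns are negligible, and we obtain a statement about the unmodified standard sketch.

**Theorem 3.3 (Backward error).** *Let $(m,p,D)$ be admissible, $\eta\in(0,1/10]$, $\alpha\in(0,1]$, $\delta\in(0,1)$, and $\ell\ge\ln(12s/\delta)$. With probability at least $1-\delta$, there is $\theta\in[-\alpha,\alpha]^d$ such that*
$$
\Big\|\mathcal P(\bar m)-\sum_i(1+\theta_i)m_iP_i\Big\|\le(2+8\eta)\sqrt{\frac Ds}+\frac{13\,\ell D}{\eta\alpha s}.
$$

Matrix Bernstein has a first term of order $\sqrt{\ell D/s}$. Theorem 3.3 removes $\ell$ from that term, at the price of changing each column's weight by a relative amount of at most $\alpha$.

The mechanism is directional. Let $R$ be the resolvent at one of the barriers. The process can continue as long as the scores $\operatorname{tr}(P_iR)$ stay small, and each score is essentially a supermartingale. Its variance could still be large, because $\|R\|$ is not controlled. The last inequality of Lemma 3.1 bounds this variance *independently of $\|R\|$*. The middle inequality shows that filtering does not force the barriers to move any faster.

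## 4 Ridge Leverage Sampling with Fresh Corrections

Divide the sketch of Lemma 3.2 by $1+\alpha$. On every column that is not frozen, the mass still unaccounted for lies between $0$ and $2\alpha m_i$. This residual is nonnegative and small, so a smaller fresh sample from the same distribution can sketch it. Algorithm 2 repeats this step.

**Proposition 4.1 (Residual correction).** *Let $(m,p,D)$ be admissible, $\eta\in(0,1/10]$, $\ell\ge1$, and let $s_0$ be a positive integer. Algorithm 2 makes at most $s_0/(1-\eta)$ independent draws from $p$. It returns $\widehat m\ge0$, supported on the drawn columns, and a deferred mass $m'$ with $0\le m'\le2m$. For every outcome,*
$$
\|\mathcal P(\widehat m+m'-m)\|\le(2+17\eta)\sqrt{\frac D{s_0}}+\frac{32\,\ell D}{\eta^3s_0}. \tag{2}
$$
*Moreover, $\mathbb E\,m'\le7e^{-\ell}m$ and $\mathbb E\,\widehat m\le2m$.*

The proof is in Appendix E.1. For large enough $\ell$, the deferred mass can be discarded.

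**Theorem 4.2 (Independent ridge leverage sampling).** *Let $\varepsilon\in(0,1/2)$, $\eta,\delta\in(0,1)$, and $D=\max\{d_\lambda,1\}$. Draw*
$$
s\ge(4+\eta)\frac D{\varepsilon^2}+C_\eta\frac{D\ln(eD/\delta)}{\varepsilon} \tag{3}
$$
*columns independently from the ridge leverage distribution. There is a polynomial-time choice of nonnegative weights on these columns that gives an $\varepsilon$-sketch with probability at least $1-\delta$. The weights satisfy $\mathbb EW_{ii}\le2$.*

*More generally, for every admissible $(m,p,D)$ with $D\ge1$, this many draws from $p$ support $\widehat m\ge0$ with $\|\mathcal P(\widehat m-m)\|\le\varepsilon$, with probability at least $1-\delta$.*

The proof is in Appendix E.2. For a connected graph on $n$ vertices, the theorem says that $O(n/\varepsilon^2+n\log n/\varepsilon)$ edges drawn by effective resistance support a $(1\pm\varepsilon)$ spectral sparsifier. Two further consequences are proved in Appendix E.3.

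**Corollary 4.3 (Ridge regression).** *Let $W$ be the weights of Theorem 4.2 and put $\widehat H=AWA^\top+\lambda I$. Starting from $y_0=0$, iterate $y_{t+1}=y_t+\widehat H^{-1}(b-Hy_t)$. With probability at least $1-2\delta$, for all $t\ge1$,*
$$
\|A^\top y_t-x^\star\|\le6\,\delta^{-1/2}\Big(\frac{\varepsilon}{1-\varepsilon}\Big)^{t-1}\|x^\star\| .
$$

Here (3) counts the columns used by all iterations together.

**Corollary 4.4 (Reweighted Rudelson theorem).** *Let $u$ be a random vector in $\mathbb R^n$ with $\|u\|^2\le D$, where $D\ge1$, and with $\Sigma=\mathbb Euu^\top\preceq I$. Let $u_1,\dots,u_s$ be independent copies, with $s$ as in (3). With probability at least $1-\delta$, there are $c_1,\dots,c_s\ge0$ such that $\|\sum_tc_tu_tu_t^\top-\Sigma\|\le\varepsilon$.*

## 5 Residual-Aware Sampling

If the distribution may change, the deferred mass need not be negligible. The next round samples with probabilities
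$$
p_i'=m_i'/\|m'\|_1 ,
$$
which are proportional to the ridge leverage score of a column times its remaining weight. The total mass has dropped by a factor of about $e^{\ell}$. The next round can therefore afford an exponentially larger value of $\ell$.

**Theorem 5.1 (Upper bound).** *Let $r\ge1$, and let $\varepsilon,\eta,\delta,D$ be as in Theorem 4.2. There is a polynomial-time $r$-round sampler of size at most*
$$
(4+\eta)\frac D{\varepsilon^2}+C_\eta\frac{D\,\big(\log^{(r)}D+\ln(1/\delta)\big)}{\varepsilon}
$$
*that returns an $\varepsilon$-sketch with probability at least $1-\delta$. Its first round uses the ridge leverage distribution. The constant $C_\eta$ does not depend on $r$.*

The proof is in Appendix E.2. One could instead compute a deterministic sparsifier and collect its columns as coupons over $r$ rounds. That route multiplies $d_\lambda/\varepsilon^2$ by an iterated logarithm, and so it recovers Theorem 5.1 for constant $\varepsilon$. The next theorem shows that the smaller, additive form is the correct one.

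**Theorem 5.2 (Lower bound).** *Let $\varepsilon\in(0,1/10]$, and let $N\ge\varepsilon^{-2}$ be a multiple of $\lceil1/(2\varepsilon)\rceil$. There is a matrix $A$ with $N\le d_\lambda\le2N$ at $\lambda=1$ such that, for every $r\ge1$, every $r$-round sampler that returns an $\varepsilon$-sketch with probability at least $1/2$ has size*
$$
s\ge\frac1{250}\Big(\frac{d_\lambda}{\varepsilon^2}+\frac{d_\lambda\log^{(r)}d_\lambda}{\varepsilon}\Big).
$$

The proof is in Appendix F. In this range of parameters, the two theorems have the following worst-case consequences. Ridge leverage scores are an optimal one-round distribution, up to a constant factor, even among distributions paired with arbitrary weights. The size $O(d_\lambda/\varepsilon^2)$ is attainable in $r$ rounds exactly when $\log^{(r)}d_\lambda=O(1/\varepsilon)$. In particular, changing the probabilities saves more than a constant factor exactly when $\varepsilon\log d_\lambda$ is unbounded.

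## 6 Conclusion

We determined, up to a constant factor, how many sampled columns a spectral approximation requires for every number of sampling rounds. The classical bound $d_\lambda\log d_\lambda/\varepsilon^2$ separates into a variance term $d_\lambda/\varepsilon^2$ and a coupon collector term $d_\lambda\log d_\lambda/\varepsilon$. Fresh corrections achieve this separation, and each further residual-aware round takes another logarithm in the second term.

The analysis has limitations. The corrected sketch need not be unbiased, and our algorithms for its weights are no faster than forming $AA^\top$. We did not optimize $C_\eta$, and Theorem 5.2 does not show that the constant $4$ is best possible. Finally, our probabilities follow the residual of the *sketch*. We do not analyze the rules of Ma, Li and Drineas, which follow the residual of the *solution*.

## References

- A. Agarwal, S. Agarwal, S. Assadi, S. Khanna. Learning with limited rounds of adaptivity. COLT, 2017.
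- A. Alaoui, M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NeurIPS, 2015.
- S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. J. ACM, 2016.
- A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. Invent. Math., 2023.
- N. Bansal, H. Jiang, R. Meka. Resolving matrix Spencer conjecture up to poly-logarithmic rank. STOC, 2023.
- J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.
- A. Chowdhury, J. Yang, P. Drineas. An iterative, sketching-based framework for ridge regression. ICML, 2018.
- M. Cohen, R. Kyng, J. Pachocki, R. Peng, A. Rao. Preconditioning in expectation. arXiv, 2014.
- M. Cohen, C. Musco, C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. SODA, 2017.
- M. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX, 2016.
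- M. Cohen, J. Nelson, D. Woodruff. Optimal approximate matrix product in terms of stable rank. ICALP, 2016.
- J.-C. Deville, C.-E. Särndal. Calibration estimators in survey sampling. JASA, 1992.
- D. Freedman. On tail probabilities for martingales. Ann. Probab., 1975.
- A. Jambulapati, V. Reis, K. Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. SODA, 2024.
- P. Kacham, D. Woodruff. Sketching algorithms and lower bounds for ridge regression. ICML, 2022.
- C. Le, E. Levina, R. Vershynin. Concentration and regularization of random graphs. Random Struct. Algorithms, 2017.
- Y. T. Lee, H. Sun. Constructing linear-sized spectral sparsification in almost-linear time. FOCS, 2015.
- L. Ma, Q. Li, P. Drineas. The advantages of fresh sketching for ridge regression. arXiv:2609.38565, 2026.
- V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. SODA, 2020.
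- M. Rudelson. Random vectors in the isotropic position. J. Funct. Anal., 1999.
- D. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput., 2011.
- J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.
- T. Vaughn. Linear-size spectral sparsification by sign descent. arXiv:2611.27907, 2026.
- R. Wang, L. C. Lau, H. Zhou. Derandomizing matrix concentration inequalities from free probability. arXiv:2601.08111, 2026.

## A Algorithms

**Algorithm 1: Backward error of a standard sketch**

*Input:* an admissible $(m,p,D)$ and parameters $s,\eta,\alpha,\ell$. Set
$$
K=\frac sD,\quad a=\frac1{\sqrt K}+\frac{12\ell}{\eta\alpha K},\quad \bar\rho=\frac{1+2\eta}a,\quad \beta=\frac{\bar\rho}K,\quad \gamma=\frac{4\ell}{\eta^2K},\quad \nu=\frac{(1+5\eta)\beta}s .
$$
Initialize $B_+=B_-=aI$ and $U_i^+=U_i^-=0$. All columns are active. For $t=1,\dots,s$:

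1. Let $\mu^{(t)}$ equal $m$ on active columns and zero elsewhere. Put $M=\operatorname{diag}(\mu^{(t)})$ and $R_\pm=B_\pm^{-1}$.
2. Put $\phi_i^\pm=R_\pm^{1/2}P_iR_\pm^{1/2}$ and $\Phi z=(\sum_iz_i\phi_i^+,\sum_iz_i\phi_i^-)$. Pairs of matrices carry the Frobenius inner product.
3. Draw $i_t$ from $p$ and set $\zeta=\frac1s\big(\mu^{(t)}_{i_t}e_{i_t}/p_{i_t}-\mu^{(t)}\big)$.
4. Set $z^{(t)}=(I+\gamma M\Phi^*\Phi)^{-1}\zeta$ and $(Y_+,Y_-)=\Phi z^{(t)}$.
5. Update $B_\pm\leftarrow B_\pm\mp\mathcal P(z^{(t)})+\nu\,\mathcal P(\mu^{(t)})$.
6. For each active $i$, update $U_i^\pm\leftarrow U_i^\pm\pm\langle\phi_i^\pm,Y_\pm\rangle$. Freeze $i$ permanently if, for either sign, $|U_i^\pm|>\eta/a$ or $\operatorname{tr}(P_iB_\pm^{-1})>\bar\rho$.

*Return:* the set $F$ of frozen columns, the fraction $\tau_i$ of steps at whose start $i$ was active, and
$$
\check m=\sum_t\frac{\mu^{(t)}_{i_t}}{s\,p_{i_t}}e_{i_t},\qquad \theta_i=\gamma(U_i^+-U_i^-).
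$$

**Algorithm 2: Residual correction with fresh sketches**

*Input:* an admissible $(m,p,D)$ and parameters $s_0,\eta,\ell$. Set $\alpha=\eta^2/2$, $m^{(0)}=m$, and $\widehat m=m'=0$. For $j=0,1,\dots$, while $s_j=\lfloor\eta^js_0\rfloor\ge1$:

1. Run Algorithm 1 on $(\eta^{-2j}m^{(j)},p,D)$ with $s_j$ fresh draws, obtaining $F,\tau,\check m,\theta$.
2. Put $\widehat m^{(j)}=\eta^{2j}\check m/(1+\alpha)$ and add it to $\widehat m$.
3. Put $f^{(j)}_i=m_i^{(j)}\big(1-\frac{\tau_i+\theta_i}{1+\alpha}\big)$.
4. For $i\in F$, add $f^{(j)}_i$ to $m'_i$ and set $m_i^{(j+1)}=0$. For $i\notin F$, set $m_i^{(j+1)}=f^{(j)}_i$.

*Return:* $\widehat m$ and $m'$.

## B Running Time Analysis

We count arithmetic operations, with an eigendecomposition costing $O(n^3)$. Each step of Algorithm 1 solves one linear system of order $d$, so all our samplers run in time polynomial in $n$, $d$, and $s$. For one round there is a faster method, in which Algorithm 1 serves only as an existence proof.

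**Proposition B.1.** *The weights in Theorem 4.2 can be computed with $O_\eta\big(s+n^2d\,\ln^3(s/\delta)\ln(2n)\big)$ operations.*

*Proof.* We use the regret bound for matrix multiplicative weights (Arora and Kale, 2016). Let $Z_1,\dots,Z_T$ be symmetric of order $2n$ with $\|Z_t\|\le L$, and let $T\ge\ln(2n)$. Put $\kappa=\sqrt{\ln(2n)/T}$, and let $\Omega_t\propto\exp(\frac\kappa L\sum_{u<t}Z_u)$ have trace one. Then
$$
\lambda_{\max}\Big(\frac1T\sum_tZ_t\Big)\le\frac1T\sum_t\langle\Omega_t,Z_t\rangle+2L\kappa .
$$

Suppose the conclusion of Theorem 3.3 holds, and call its right side $\bar e$. Let $E(\theta)$ be the matrix inside the norm, and put $Z(\theta)=\operatorname{diag}(E(\theta),-E(\theta))$. On the box $[-\alpha,\alpha]^d$ we have $\|Z(\theta)\|\le\bar e+2\alpha$.

Choose $\theta_t$ to minimize $\langle\Omega_t,Z(\theta)\rangle$ over the box, and set $Z_t=Z(\theta_t)$. The minimum is at most $\bar e$. It is found by choosing one sign per column, so a step costs $O(n^2d)$. After $T=\lceil4\eta^{-2}(1+2\alpha/\bar e)^2\ln(2n)\rceil$ steps, the average of the $\theta_t$ has error at most $(1+\eta)\bar e$.

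Now run Algorithm 2 with this procedure in Step 1, taking $\check m=\bar m$, $\tau=\mathbf 1$, and $F=\emptyset$. Use $\ell=\ln(12s_0^2/\delta)$. In phase $j$, put $K_j=s_j/D$ and use the box of radius
$$
\alpha_j=\min\big\{\eta^2/2,\ \ell/(\eta^2\sqrt{K_j})\big\}.
$$
Since $\bar e\ge2/\sqrt{K_j}$, we have $T=O_\eta(\ell^2\ln(2n))$. There are at most $1+\log_{10}s_0\le s_0$ phases, and each fails with probability at most $\delta/s_0$.

The normalized error of phase $j$ is at most $(2+O(\eta))K_j^{-1/2}+C_\eta\ell/K_j$. The summation in Appendix E.1 then bounds the total error by $(2+O(\eta))K_0^{-1/2}+C_\eta\ell/K_0$, and it also gives $\mathbb E\widehat m\le2m$. Finally, $\ell=\ln(12D^2/\delta)+2\ln K_0$ and $C_\eta\ln K_0\le\eta\sqrt{K_0}+C'_\eta$. After dividing $\eta$ by an absolute constant, the size (3) gives error at most $\varepsilon$. ∎

## C Related work

**Sampling and fresh sketches.** Ridge leverage scores were developed by Alaoui and Mahoney (2015) and by Cohen, Musco and Musco (2017). Kacham and Woodruff (2022) analyze fresh oblivious sketches for ridge regression. Cohen et al. (2014) use fresh samples to avoid logarithmic oversampling in Laplacian solvers. These works keep the standard weights. Our starting point is the combination of fresh samples, directional analysis, and residual-aware probabilities in Ma, Li and Drineas (2026).

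**Sparsifiers of linear size.** The two-barrier method is due to Batson, Spielman and Srivastava (2012). Cohen, Nelson and Woodruff (2016) extend it to stable rank, and Lee and Sun (2015) randomize it. The idea of making barrier resolvents supermartingales in each fixed direction appears in Cohen, Musco and Pachocki (2016). Reis and Rothvoss (2020) control a random walk by excluding coordinates with large resolvent scores. Jambulapati, Reis and Tian (2024) and Vaughn (2026) give further fast constructions. In all of these methods the algorithm influences which columns are kept, whereas in Theorem 4.2 it chooses only their weights.

**Removing logarithms from matrix concentration.** Bandeira, Boedihardjo and van Handel (2023) remove the logarithm for Gaussian matrices whose entry covariance has small norm. Bansal, Jiang and Meka (2023) enforce that condition by projecting away the top eigenspace of the covariance; see also Wang, Lau and Zhou (2026). Lemma 3.1 is a soft version of that projection. We apply it in the metric of the current resolvents, so that the same scalar martingales control both the scores and the change in each weight. Removing a few exceptional terms to restore concentration is familiar for random graphs (Le, Levina and Vershynin, 2017).

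**Calibration and limited adaptivity.** Adjusting sampling weights to fit known totals is called calibration in survey sampling (Deville and Särndal, 1992). Iterated logarithms also govern other problems with few adaptive rounds (Agarwal et al., 2017).

## D Backward Error Analysis

We use two standard inequalities. *Freedman's inequality* (Freedman, 1975) concerns a martingale with $U_0=0$, increments of absolute value at most $c$, and conditional variances summing to at most $v$. It states that
$$
\Pr\big[\max_t|U_t|\ge x\big]\le2\exp\Big(-\frac{x^2}{2v+2cx/3}\Big).
$$
*Ville's inequality* states that a nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.

### D.1 Proof of Lemma 3.1

The matrix $M\Phi^*\Phi$ has nonnegative eigenvalues, so $T=(I+\gamma M\Phi^*\Phi)^{-1}$ exists. With $\Gamma=\Phi M\Phi^*\succeq0$,
$$
\Phi T=(I+\gamma\Gamma)^{-1}\Phi,\qquad TM^{1/2}=M^{1/2}(I+\gamma M^{1/2}\Phi^*\Phi M^{1/2})^{-1}.
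$$
The first identity gives $\|\Phi z\|\le\|\Phi\zeta\|$. The second gives $TMT^\top\preceq M$, and hence $\mathbb Ezz^\top\preceq cM$. By the first identity again, the second moment operator of $\Phi z$ is at most $c\,\Gamma(I+\gamma\Gamma)^{-2}$. This is at most $\frac c{4\gamma}I$, because $x/(1+\gamma x)^2\le1/(4\gamma)$ for $x\ge0$. ∎

### D.2 Proof of Lemma 3.2

Since $aK\ge12\ell/\eta$ and $1+2\eta\le1.2$,
$$
\beta\le\frac{\eta}{10\ell}. \tag{4}
$$
Fix a step, and assume $B_\pm\succ0$ at its start. Write $\mathbb E_t$ for expectation given the earlier draws, and drop the superscript $(t)$. Put $\rho_i^\pm=\operatorname{tr}(P_iR_\pm)=\operatorname{tr}\phi_i^\pm$. By the freezing rule, every active $i$ satisfies
$$
\|\phi_i^\pm\|_F\le\rho_i^\pm\le\bar\rho .
$$

*Step 1 (moments of the filtered noise).* Admissibility gives $m_i/(sp_i)\le1/K$ and $\|m\|_1\le D$. Therefore
$$
\mathbb E_t\zeta=0,\qquad\|\zeta\|_1\le\frac2K,\qquad\mathbb E_t\zeta\zeta^\top\preceq\frac M{sK}.
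$$
The vector $\zeta$ is supported on active columns, so $\|\Phi\zeta\|\le2\sqrt2\,\bar\rho/K$. Both $M$ and $\Phi$ are determined before the draw. Lemma 3.1 thus gives, for active $i$,
$$
\mathbb E_tY_\pm=0,\qquad\|Y_\pm\|_F\le3\beta,\qquad\mathbb E_t\langle\phi_i^\pm,Y_\pm\rangle^2\le\frac{\bar\rho^2}{4\gamma sK}=\frac{\eta^2\bar\rho^2}{16\ell s}. \tag{5}
$$

For $R\succeq0$, the map $\Sigma\mapsto\sum_{i,j}\Sigma_{ij}P_iRP_j$ preserves the semidefinite order, because it sends $gg^\top$ to $\mathcal P(g)R\,\mathcal P(g)$. Also $P_iRP_i\preceq\operatorname{tr}(P_iR)P_i$. The bound $\mathbb E_tzz^\top\preceq M/(sK)$ from Lemma 3.1 therefore yields
$$
\mathbb E_t\big[\mathcal P(z)R_\pm\mathcal P(z)\big]\preceq\frac1{sK}\sum_i\mu_iP_iR_\pm P_i\preceq\frac\beta s\,\mathcal P(\mu).
$$
Put $G_\pm=\nu R_\pm^{1/2}\mathcal P(\mu)R_\pm^{1/2}\succeq0$. Then
$$
\mathbb E_tY_\pm^2\preceq\frac{G_\pm}{1+5\eta},\qquad\|G_\pm\|\le\operatorname{tr}G_\pm\le\nu D\bar\rho\le1.5\beta^2. \tag{6}
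$$

*Step 2 (the barriers are never crossed).* Let $V_\pm=\pm Y_\pm-G_\pm$. The updated matrix is $B_\pm^{1/2}(I-V_\pm)B_\pm^{1/2}$. By (4)–(6),
$$
\|V_\pm\|\le3\beta+1.5\beta^2\le\eta/3 .
$$
Hence $B_\pm$ stays positive definite for every outcome, and the algorithm is well defined.

At the end, $B_\pm=aI+\nu\sum_t\mathcal P(\mu^{(t)})\mp\mathcal P(\sum_tz^{(t)})$. Since $\mathcal P(\mu^{(t)})\preceq I$ and $a\ge K^{-1/2}$,
$$
\Big\|\mathcal P\Big(\sum_tz^{(t)}\Big)\Big\|\le a+s\nu\le a+\frac{1+8\eta}{aK}\le e(s).
$$
The definition of $z$ reads $z_i=\zeta_i-\gamma\mu_i(\langle\phi_i^+,Y_+\rangle+\langle\phi_i^-,Y_-\rangle)$. Summing over the steps gives $\sum_tz^{(t)}=\check m-(\tau+\theta)\circ m$, which proves (1).

*Step 3 (the rescaling is small).* An increment of $U_i^\pm$ has size at most $3\beta\bar\rho\le\eta/(2a)$. Updates stop once $|U_i^\pm|>\eta/a$, so $|U_i^\pm|\le3\eta/(2a)$ always. Consequently,
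$$
|\theta_i|\le\frac{3\gamma\eta}a=\frac{12\ell}{\eta aK}\le\alpha .
$$
The claims $0\le\check m\le\bar m$ and $\tau_i=1$ for $i\notin F$ hold by construction.

*Step 4 (the change in one score).* Fix a sign and drop it from the subscripts. We have
$$
(I-V)^{-1}\preceq I+V+\frac{V^2}{1-\eta/3},\qquad V^2\preceq(1+\eta)\Big(Y^2+\frac{G^2}\eta\Big).
$$
Moreover, $(1+\eta)/(1-\eta/3)\le1+2\eta$, and $(1+2\eta)\|G\|/\eta\le\eta$ by (4) and (6). Thus
$$
(I-V)^{-1}\preceq I\pm Y+(1+2\eta)Y^2-(1-\eta)G .
$$
The new score of an active column $i$ is $\langle\phi_i,(I-V)^{-1}\rangle$. It is therefore at most $\rho_i+\xi+q-h$, where
$$
\xi=\pm\langle\phi_i,Y\rangle,\qquad q=(1+2\eta)\langle\phi_i,Y^2\rangle,\qquad h=(1-\eta)\langle\phi_i,G\rangle .
$$
Here $h$ is determined before the draw. Since $(1+\eta)(1+2\eta)\le(1-\eta)(1+5\eta)$ for $\eta\le1/10$, (5) and (6) give
$$
0\le q\le11\beta^2\bar\rho,\qquad(1+\eta)\,\mathbb E_tq\le h. \tag{7}
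$$

*Step 5 (freezing is rare).* The sum of the terms $\xi$ over the steps at which $i$ is active is $U_i$. Let $Q_i$ be the corresponding sum of $q-h$. Up to and including the step at which $i$ freezes, its score is at most $1/a+U_i+Q_i$. So if $i$ freezes, then for one of the two signs, $|U_i|$ or $Q_i$ exceeds $\eta/a\ge\eta\bar\rho/2$.

By (5), $U_i$ is a martingale to which Freedman's inequality applies with $c=3\beta\bar\rho$ and $v=\eta^2\bar\rho^2/(16\ell)$. For $x=\eta\bar\rho/2$, (4) gives $2v+2cx/3\le x^2/\ell$. Hence $|U_i|$ reaches $x$ with probability at most $2e^{-\ell}$.

Let $\chi=\eta/(11\beta^2\bar\rho)$. Since $e^y\le1+(1+\eta)y$ on $[0,\eta]$, (7) gives $\mathbb E_te^{\chi q}\le e^{\chi h}$. Thus $e^{\chi Q_i}$ is a supermartingale. By Ville's inequality and (4), $Q_i$ reaches $x$ with probability at most $\exp(-\eta^2/(22\beta^2))\le e^{-\ell}$.

Adding these probabilities over both signs gives $\Pr[i\in F]\le6e^{-\ell}$. ∎

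### D.3 Proof of Theorem 3.3

Run Algorithm 1 on the given draws, and write
$$
\bar m-(\mathbf 1+\theta)\circ m=\big[\check m-(\tau+\theta)\circ m\big]+(\bar m-\check m)-(\mathbf 1-\tau)\circ m .
$$
The active set is determined before each draw, so
$$
\mathbb E\|\bar m-\check m\|_1=\mathbb E\|(\mathbf 1-\tau)\circ m\|_1\le6e^{-\ell}D .
$$
By Markov's inequality, with probability at least $1-\delta$ these two norms sum to at most $12e^{-\ell}D/\delta\le D/s$. Adding $D/s$ to (1) proves the theorem. ∎

## E Residual Correction Analysis

### E.1 Proof of Proposition 4.1

We first show by induction that $0\le m^{(j)}\le\eta^{2j}m$, so that every call to Algorithm 1 is admissible. For $i\notin F$ we have $\tau_i=1$, and hence
$$
f_i^{(j)}=m_i^{(j)}\,\frac{\alpha-\theta_i}{1+\alpha}\in\big[0,\eta^2m_i^{(j)}\big].
$$
For $i\in F$ we have $m_i^{(j+1)}=0$. This completes the induction.

For $i\in F$, the bounds $-\alpha\le\tau_i+\theta_i\le1+\alpha$ give $0\le f_i^{(j)}\le(1+\alpha)m_i^{(j)}$. A column contributes nonzero mass to $m'$ at most once, so $0\le m'\le2m$. Lemma 3.2, applied conditionally on earlier phases, gives
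$$
\mathbb E\,m'\le6e^{-\ell}(1+\alpha)\sum_j\eta^{2j}m\le7e^{-\ell}m .
$$
Standard sketches are unbiased and dominate $\check m$. Therefore $\mathbb E\widehat m\le\sum_j\eta^{2j}m\le2m$. The number of draws is $\sum_js_j\le s_0/(1-\eta)$.

It remains to bound the error. By (1),
$$
\big\|\mathcal P(\widehat m^{(j)}+f^{(j)}-m^{(j)})\big\|\le\eta^{2j}e(s_j).
$$
In an executed phase $s_j\ge\eta^js_0/2$, so $e(s_j)\le2\eta^{-j}e(s_0)$. These errors sum to at most $(1+2\sum_{j\ge1}\eta^j)e(s_0)\le(1+3\eta)e(s_0)$.

At the first index $J$ with $\eta^Js_0<1$, the remaining mass satisfies $\|m^{(J)}\|_1\le\eta^{2J}D\le D/s_0$. Telescoping gives
$$
\|\mathcal P(\widehat m+m'-m)\|\le(1+3\eta)e(s_0)+D/s_0 .
$$
Substituting $\alpha=\eta^2/2$ yields (2). ∎

### E.2 Proofs of Theorems 4.2 and 5.1

We treat any admissible $(m,p,D)$ with $D\ge1$. It suffices to take $\eta\le1/10$ and obtain the leading constant $4+O(\eta)$, since $\eta$ can then be divided by an absolute constant.

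*Parameters.* Put $D_1=D$, $\varepsilon_1=(1-2\eta)\varepsilon$, and $\varepsilon_k=4^{1-k}\eta\varepsilon$ for $k\ge2$. For $k=1,\dots,r$, define
$$
L_k=\log^{(r-k+1)}D,\qquad\ell_k=L_k+\ln\frac{224\cdot2^k}{\eta\varepsilon\delta},\qquad D_{k+1}=\frac{\eta\varepsilon}{32}e^{-L_k}D_k,
$$
$$
K_k=\frac{(2+17\eta)^2}{(1-\eta)^2\varepsilon_k^2}+\frac{32\ell_k}{\eta^4\varepsilon_k}.
$$
With parameters $D_k$, $\ell_k$, and $s_0=\lceil K_kD_k\rceil$, the right side of (2) is at most $\varepsilon_k$. Since $L_r\ge\ln D$, we also have $D_{r+1}\le\eta\varepsilon$.

*The sampler.* Let $m^{[1]}=m$ and $p^{[1]}=p$. In round $k$, run Algorithm 2 on $(2^{1-k}m^{[k]},p^{[k]},D_k)$ with these parameters. Multiply both outputs by $2^{k-1}$, and call the results $\widehat m^{[k]}$ and $m^{[k+1]}$. Then proceed as follows.

- If $\|m^{[k+1]}\|_1>D_{k+1}$, stop. We count this as failure.
- Otherwise, if $D_{k+1}\le\eta\varepsilon$ or $m^{[k+1]}=0$, stop.
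- Otherwise, continue with $p^{[k+1]}=m^{[k+1]}/\|m^{[k+1]}\|_1$.

In all cases the output is $\widehat m=\sum_k\widehat m^{[k]}$. There are at most $r$ rounds. Each call is admissible, because $m^{[k]}\le2^{k-1}m$ and $\|m^{[k]}\|_1\le D_k$.

*Correctness.* Given the past, Proposition 4.1 yields
$$
\mathbb E\|m^{[k+1]}\|_1\le7e^{-\ell_k}D_k=\delta2^{-k}D_{k+1}.
$$
By Markov's inequality, the total failure probability is at most $\delta$. If there is no failure, the last deferred mass is at most $\eta\varepsilon$. Telescoping then gives
$$
\|\mathcal P(\widehat m-m)\|\le\sum_k2^{k-1}\varepsilon_k+\eta\varepsilon\le\varepsilon .
$$

*Size.* The first round makes at most
$$
\frac{K_1D+1}{1-\eta}\le(4+O(\eta))\frac D{\varepsilon^2}+C_\eta\frac D\varepsilon\Big(\log^{(r)}D+\ln\frac1\delta+\ln\frac1\varepsilon\Big)
$$
draws. The last term is absorbed using $C_\eta\ln(1/\varepsilon)\le\eta/\varepsilon+C'_\eta$.

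If round $k\ge2$ is executed, then $D_k>\eta\varepsilon$, so $K_kD_k\ge1$ and the round makes at most $3K_kD_k$ draws. Since $e^{-L_{k-1}}\le1/L_k$, we have $D_k\le32^{1-k}\varepsilon D/L_k$. Therefore
$$
K_kD_k\le C_\eta D\Big(\frac{2^{1-k}}\varepsilon+8^{1-k}\Big(k+\ln\frac1{\varepsilon\delta}\Big)\Big).
$$
The sum over $k\ge2$ is at most $C_\eta D(1/\varepsilon+\ln(1/\delta))$.

Taking $m=w$, $p=w/d_\lambda$, and $W_{ii}=\widehat m_i/w_i$ proves Theorem 5.1. The case $r=1$, with any unused draws given weight zero, proves Theorem 4.2. There, $\mathbb EW_{ii}\le2$ follows from $\mathbb E\widehat m\le2w$. ∎

### E.3 Proofs of the corollaries

**Proof of Corollary 4.3.** Put $X=A^\top H^{-1/2}$, $E=X^\top(W-I)X$, and $h_t=H^{1/2}(H^{-1}b-y_t)$. Then $\|X\|\le1$ and
$$
x^\star-A^\top y_t=Xh_t,\qquad h_{t+1}=(I+E)^{-1}Eh_t,\qquad Eh_0=X^\top(W-I)x^\star .
$$
By Theorem 4.2 and Markov's inequality, with probability at least $1-2\delta$ we have both $\|E\|\le\varepsilon$ and $x^{\star\top}Wx^\star\le2\|x^\star\|^2/\delta$. On this event $\|W^{1/2}X\|^2\le3/2$, so
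$$
\|Eh_0\|\le\big(\sqrt{3/\delta}+1\big)\|x^\star\|\le3\delta^{-1/2}\|x^\star\| .
$$
Hence $\|h_1\|\le6\delta^{-1/2}\|x^\star\|$. Each later step multiplies the norm by at most $\varepsilon/(1-\varepsilon)$. ∎

**Proof of Corollary 4.4.** Take $N$ independent copies $u'_1,\dots,u'_N$, with empirical second moment $\Sigma_N$. Put $c_N=\max\{1,\|\Sigma_N\|\}$ and $m_i=\|u'_i\|^2/(Nc_N)$. Let $P_i$ project onto a line containing $u'_i$. With $p$ uniform, $(m,p,D)$ is admissible and $\mathcal P(m)=\Sigma_N/c_N$.

By Theorem 4.2, with probability at least $1-\delta$, the cone generated by $s$ uniformly drawn matrices $u'_iu_i'^\top$ comes within $\varepsilon$ of $\Sigma_N/c_N$. The drawn indices are distinct with probability at least $1-s^2/N$. Given that they are distinct, the drawn vectors are independent copies of $u$. Also, $\Sigma_N/c_N\to\Sigma$ in probability.

Letting $N\to\infty$ proves the claim with $\varepsilon+\varepsilon'$ in place of $\varepsilon$, for every $\varepsilon'>0$. Now let $\varepsilon'\downarrow0$ and use that a finitely generated cone is closed. ∎

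## F Lower Bound Analysis

**Lemma F.1 (Coupon collecting in rounds).** *Fix a set of $J\ge1$ columns. If an $r$-round sampler of size $s$ draws all of them with probability at least $1/2$, then $s\ge J\log^{(r)}(J)/9$.*

*Proof.* Clearly $s\ge J$. Put $x_0=s/J\ge1$, $x_{k+1}=e^{6x_k}$, and $u_k=s/x_k$.

Suppose $u\ge u_k\ge4$ of the columns are missing after round $k$. At least $u/2$ of them have probability at most $2/u$ in the next round. Each of these stays missing with probability at least $(1-2/u)^s\ge e^{-4s/u}$. The expected number $\mu$ of columns still missing therefore satisfies
$$
\frac\mu2\ge\frac u4e^{-4s/u}\ge\frac s{4x_k}e^{-4x_k}\ge u_{k+1}.
$$
The indicators of staying missing are pairwise nonpositively correlated, because $1-p_i-p_j\le(1-p_i)(1-p_j)$. Their sum thus has variance at most $\mu$. By Chebyshev's inequality, fewer than $u_{k+1}$ columns remain with probability at most $4/\mu\le2/u_{k+1}$.

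We have $u_k\ge2u_{k+1}$. If $u_r\ge9$, the sampler therefore succeeds with probability at most $4/u_r<1/2$. Hence $u_r<9$, that is, $9x_r>s\ge J$. Since $\ln(9x_{k+1})\le9x_k$, taking $r$ logarithms gives $9x_0\ge\log^{(r)}J$. ∎

**Proof of Theorem 5.2.** Let $k=\lceil1/(2\varepsilon)\rceil\ge5$. Consider the disjoint union of one complete graph on $N$ vertices and $N/k$ complete graphs on $k$ vertices. Let $A$ have a column $e_x-e_y$ for each edge $\{x,y\}$, and let $\lambda=1$.

A clique on $j$ vertices contributes $j(j-1)/(j+1)$ to $d_\lambda$, so $N\le d_\lambda\le2N$. On its block, $H\preceq(j+1)I$. Hence, if $L$ is the Laplacian of this clique and $\widehat L$ is its reweighted Laplacian under an $\varepsilon$-sketch, then
$$
\|\widehat L-L\|\le\varepsilon(j+1). \tag{8}
$$

*The small cliques.* Here $\varepsilon(k+1)<1$. An edge that was never drawn gives an off-diagonal entry of $\widehat L-L$ equal to one, which contradicts (8). So all $J=N(k-1)/2$ edges of these cliques must be drawn. Since $J\ge d_\lambda$ and $J\ge d_\lambda/(10\varepsilon)$, Lemma F.1 gives
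$$
s\ge\frac{d_\lambda\log^{(r)}d_\lambda}{90\,\varepsilon}.
$$

*The large clique.* This part is the known $\Omega(N/\varepsilon^2)$ bound of Batson, Spielman and Srivastava (2012), for which we include a short proof. By (8), every vertex has weighted degree at least $N-1-\varepsilon(N+1)\ge N/2$. Suppose $\Delta$ of its edges were drawn. Then the off-diagonal part of its row in $\widehat L$ has norm at least $N/(2\sqrt\Delta)$. The corresponding norm in $L$ is $\sqrt{N-1}\le\varepsilon N$.

By (8) again, $N/(2\sqrt\Delta)\le3\varepsilon N$, so $\Delta\ge1/(36\varepsilon^2)$. Summing over the vertices gives
$$
s\ge\frac N{72\,\varepsilon^2}\ge\frac{d_\lambda}{144\,\varepsilon^2}.
$$

Since $90+144\le250$, the two bounds together prove the theorem. ∎
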